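\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Transferring Matrix--Vector Decoders of Superposition Codes from Gaussian to Bernoulli Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse superposition codes with a Gaussian dictionary achieve the capacity of the additive white Gaussian noise channel under several efficient decoders. We show that any decoder which reads the Gaussian dictionary through $T$ adaptive matrix--vector products can be converted into a randomized decoder for the Bernoulli ($\pm1$) dictionary, at the same length, rate and power, with polynomial overhead in real arithmetic. Let the dictionary be $n\times N$ with $L\le n$ sections, none of which has more than a constant multiple of the average power. Then an error exponent $E\le1$ decreases by at most $O(E^{3/2})+O((T\ln(nN)/L)^{1/8})$. At a fixed rate and polynomial section size, the last term vanishes for $T=o(n/\ln^2n)$, whereas $n$ products reveal the whole dictionary. Neither smoothness of the decoder nor any property of the multiplied vectors is assumed. In particular, the Bernoulli dictionary achieves capacity with polynomial-time decoding and nearly exponentially small error probability, which answers a question of Takeishi and Takeuchi.
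\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper concerns efficient decoding of sparse superposition codes whose dictionary has entries $\pm1$. We give a general reduction to the Gaussian dictionary. It applies to every decoder that reads the dictionary through moderately many matrix--vector products, and it uses nothing about how that decoder was analyzed.

Sparse superposition codes were introduced by Barron and Joseph for the additive white Gaussian noise (AWGN) channel \cite{JB1,JB2}. A codeword has the form $X\beta$, where the dictionary $X$ is an $n\times N$ matrix divided into $L$ sections, and $\beta$ selects one column from each section. When $X$ is Gaussian, rates up to the capacity $C$ are reached by the adaptive successive decoder \cite{JB2}, by its soft-decision version \cite{BC}, and by approximate message passing (AMP) \cite{BK,RGV,RV}. For the first of these, with an outer code, the block error probability at a fixed rate $R<C$ is at most
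\begin{equation}\label{introJB}
\exp\{-\Omega(n/\ln n)\}.
\end{equation}

A dictionary of independent signs needs only one bit per entry and produces bounded codewords. Takeishi, Kawakita and Takeuchi proved that it achieves capacity under least squares decoding \cite{TKT}. Takeishi and Takeuchi \cite{TT} sharpened the error bound to
\begin{equation}\label{introTT}
\exp\{-n(\Omega((C-R)^2)-O(L^{-1/2}))\},
\end{equation}
and later treated binomial dictionaries \cite{TT2}. These results are for a decoder with no known efficient implementation. Whether the Bernoulli dictionary achieves capacity with an efficient decoder is stated as an open problem in \cite{TT}. The obstacle is that the analyses of the efficient decoders condition on earlier iterations, and rely on the conditional law of $X$ being again Gaussian.

The efficient decoders above use $X$ only to form products $X^\top\xi$ and $X\eta$. Suppose that a decoder forms $T$ such products and has error probability at most $e^{-nE}$ with the Gaussian dictionary, where $E\le1$. Suppose also that $L\le n$ and that the power of each section is at most a constant times the average. We construct a randomized decoder for the Bernoulli dictionary with error probability at most
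\begin{equation}\label{intronew}
\exp\Bigl\{-n\Bigl(E-O(E^{3/2})-O\bigl((T\ln(nN)/L)^{1/8}\bigr)\Bigr)\Bigr\}.
\end{equation}
Exponents are small near capacity, so that the term $E^{3/2}$ is of lower order there. It follows that (\ref{introJB}), and the bound of \cite{RV} for AMP, are attained with the Bernoulli dictionary in polynomial time, with the same leading constants in the exponent. The converted decoder is much slower than the original one, and we do not claim that it is practical. Spatially coupled dictionaries are not treated.

The closest earlier results are universality theorems for iterative algorithms on random matrices \cite{BLM,CL,LWF,GJKP}. They show that empirical averages of the iterates have the same limits for Gaussian and non-Gaussian matrices, for polynomial or Lipschitz updates of restricted form, and they do not compare error exponents. Dembo, Lubetzky and Zeitouni \cite{DLZ} work on the exponential scale for an asymmetric Langevin dynamics, by bounding the density of its trajectories in terms of the Gaussian one. We also compare densities of trajectories. For an arbitrary algorithm, however, universality is false: the algorithm may inspect a single column, and even Lipschitz AMP can fail to be universal \cite[Example~1.1]{LWF}. Some conversion is therefore necessary. Converting the entries one by one does not suffice, because a sign and a standard Gaussian have correlation at most $\sqrt{2/\pi}$.

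Our starting point is the method of \cite{TKT,TT}, which bounds a smoothed binomial density pointwise by a constant times a Gaussian density; see \cite{BG} for general results of this type. We show that a suitable smoothing noise, which we call a dither, makes the constant equal to one in every dimension. The dither comes from the Skorokhod embedding. Martingale embeddings were used for high-dimensional central limit theorems in \cite{EMZ}, and completing a quadratic variation by Gaussian noise is a classical device. The points here are that the dither can be generated online, and that a pointwise bound remains valid for adaptive measurements. Products that concentrate on a few entries are handled by an online version of the completion of contractions \cite{Par,DKW}.

Section~\ref{sec2} describes the codes and the known bounds for the Gaussian dictionary. Section~\ref{sec3} states the main theorem and derives it from three lemmas, which are proved in Section~\ref{sec4}.

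\section{Sparse superposition codes}\label{sec2}

Rates are measured in nats. The density of $N(0,\Sigma)$ is written $\varphi_\Sigma$, and $\varphi=\varphi_I$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\preceq$ is the positive semidefinite order.

\subsection{Problem setting}
A message $u$ is drawn from a finite set and is mapped to a codeword in $\RR^n$ of expected power $P$ per coordinate. The receiver observes the sum $Y$ of the codeword and a noise $w\sim N(0,\sigma^2I)$. We put $v=P/\sigma^2$, so that $C=\frac12\ln(1+v)$. A block error occurs when the output of the decoder differs from $u$.

\subsection{Coding}
Let $N=LM$, where $M\ge2$ and $L\le n$. Fix powers $P_1,\dots,P_L$ such that
\begin{equation}\label{power}
\sum_{l=1}^LP_l=P,\qquad 0<P_l\le\kappa P/L,
\end{equation}
where $\kappa\ge1$ is a constant. The message determines a vector $\beta\in\RR^N$ made of $L$ sections of length $M$. Section $l$ has a single nonzero entry, equal to $\sqrt{P_l}$. The map from $u$ to $\beta$ is fixed in advance and may include an outer code. The inner rate is $R=(L\ln M)/n$, and
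\[
Y=X\beta+w,
\]
where $u$, $X$ and $w$ are independent. The entries of $X$ are independent. They have law $N(0,1)$ in the {\it Gaussian dictionary}, and are uniform on $\{-1,1\}$ in the {\it Bernoulli dictionary}.

The constant allocation satisfies (\ref{power}) with $\kappa=1$. The exponential allocation $P_l\propto e^{-2Cl/L}$ satisfies it with $\kappa=1+v$.

\subsection{Decoding}
A {\it $T$-product decoder} receives $Y$ and makes at most $T$ requests, where $T\ge1$. In each request it chooses a vector $\xi\in\RR^n$ or $\eta\in\RR^N$, and obtains $X^\top\xi$ or $X\eta$ exactly. It has no other access to $X$. Its requests and its output are arbitrary measurable functions of $Y$, the earlier answers, and a private random seed.

We write $p_{\rm G}(D)$ and $p_{\rm B}(D)$ for the block error probability of a decoder $D$ with the Gaussian and the Bernoulli dictionary. Both are averaged over the message, the dictionary, the noise and the seed. Running times count operations on real numbers, including elementary functions and draws of uniform or Gaussian variables.

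\subsection{Performance}
We quote two results for the Gaussian dictionary. They are needed only for Corollary~\ref{cor}. In both, the allocation is exponential, $M=L^a$ is a power of two with $a\ge1$ fixed, and $L$ is large. The first is Proposition~1 of \cite{JB2}, with its constants merged.

\begin{thm}[Joseph and Barron]\label{thmJB}
There are $d_1>0$, depending on $v$, and $C^*=C-O(1/\sqrt{\ln M})$ with the following property. Let $R=(1-\Delta)C^*$ with $0<\Delta\le1/2$. The adaptive successive decoder, combined with an outer Reed--Solomon code of rate $1-O(\Delta+1/\sqrt{\ln M})$, satisfies
\[
p_{\rm G}\le M^{O(1)}\exp\{-d_1L\Delta^2\}.
\]
\end{thm}

This decoder takes $O(\ln M)$ steps, each with two products. The second result is Theorem~1 of \cite{RV}, together with Remark~5 there.

\begin{thm}[Rush and Venkataramanan]\label{thmRV}
Fix $R<C$ and a rate less than one for an outer Reed--Solomon code. There is $d_2>0$ such that AMP, with a number $t_*$ of iterations bounded in terms of $v$ and $R$, satisfies
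\[
p_{\rm G}\le\exp\{-d_2n/(\ln n)^{2t_*}\}.
\]
\end{thm}

Each iteration of AMP uses two products.

\section{Main results}\label{sec3}

The following theorem compares the two dictionaries for the same $n$, $L$, $M$, powers, outer code and noise variance.

\begin{thm}\label{main}
Assume $L\le n$ and (\ref{power}). There is a constant $c$, depending only on $v$ and $\kappa$, with the following property. For every $T$-product decoder $D$ there is a randomized decoder $D^*$, with input $(X,Y)$, such that $p_{\rm G}(D)\le e^{-nE}$ with $0<E\le1$ implies
\[
p_{\rm B}(D^*)\le\exp\{-n(E-cE^{3/2}-c\,\iota)\},\qquad
\iota=\Bigl(\frac{T\ln(nN)}{L}\Bigr)^{1/8}.
\]
The decoder $D^*$ runs $D$ as a black box at most $8n$ times. Its expected number of other operations is polynomial in $n$ and $N$.
\end{thm}

{\it Remark:} For $M=L^a$ and fixed $R$ we have $L=\Theta(n/\ln n)$, so that $\iota\to0$ if $T=o(n/\ln^2n)$. On the other hand, every decoder is an $n$-product decoder, because it can request the rows of $X$ one at a time. If $E\to0$ and $\iota=o(E)$, the conclusion reads $p_{\rm B}(D^*)\le e^{-(1-o(1))nE}$.

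\begin{cor}\label{cor}
Use the Bernoulli dictionary in the codes of Theorems~\ref{thmJB} and~\ref{thmRV}, and assume $\Delta\ge1/\ln n$ in the former. There are randomized decoders, running in expected polynomial time, whose block error probabilities are at most
\[
\exp\{-(1-o(1))\,d_1L\Delta^2\}
\quad\text{and}\quad
\exp\{-(1-o(1))\,d_2n/(\ln n)^{2t_*}\},
\]
respectively. In particular, (\ref{introJB}) is attained at every fixed overall rate below $C$. An overall rate $C-O(1/\sqrt{\ln n})$ is attained with error probability $\exp\{-\Omega(n/\ln^2n)\}$.
\end{cor}

{\it Proof:} In both cases $T=O(\ln n)$, and so $\iota=O((\ln^3n/n)^{1/8})$. The exponent $E$ tends to zero and is at least a fixed negative power of $\ln n$. The remark therefore applies. For the last two claims, take $\Delta$ to be a small constant, or $\Delta=1/\sqrt{\ln n}$.

\medskip
The proof of Theorem~\ref{main} rests on three lemmas. Let $\tau_1,\dots,\tau_m$ be independent copies of the time at which a standard Brownian motion leaves $(-1,1)$. It is classical that
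\begin{equation}\label{mgf}
\Ex e^{s\tau_1}=1/\cos\sqrt{2s}\quad(0\le s<\pi^2/8),\qquad
\Ex\tau_1=1,\qquad \operatorname{Var}\tau_1=2/3.
\end{equation}
These variables can be sampled exactly in constant expected time \cite{Dev}. For a $d\times m$ matrix $F$ with columns $f_\nu$ and a symmetric $d\times d$ matrix $\Sigma$, define
\begin{equation}\label{Lambda}
\Lambda=\Sigma-\sum_{\nu=1}^m\tau_\nu f_\nu f_\nu^\top .
\end{equation}
The first lemma says that a sum of signed vectors, plus an $N(0,\Lambda)$ dither, has a density below the Gaussian density.

\begin{lem}\label{lemdom}
Let $x$ be uniform on $\{-1,1\}^m$ and independent of $\tau$. For every $F$, every $\Sigma\succ0$ and every $z\in\RR^d$,
\[
\Ex_{x,\tau}\bigl[\one\{\Lambda\succ0\}\,\varphi_\Lambda(z-Fx)\bigr]\le\varphi_\Sigma(z).
\]
\end{lem}

We need to generate the dither while $F$ is still being chosen. Divide $z\in\RR^d$ into blocks $z_1,\dots,z_T$ of fixed sizes. A superscript $(t)$ denotes restriction to the first $t$ blocks: of the coordinates of a vector, of the rows of $F$, or of the rows and columns of $\Sigma$. We call functions $F(z)$ and $\Sigma(z)$ {\it causal} if $F^{(t)}$ and $\Sigma^{(t)}$ depend only on $z_1,\dots,z_{t-1}$.

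Let $\Sigma\succ0$ be causal. If each $z_t$ is drawn from the conditional law of the last block of $N(0,\Sigma^{(t)})$ given the earlier blocks, then the conditional densities telescope and $z$ has density $\varphi_{\Sigma(z)}(z)$. We also use the following standard instance. If $g\sim N(0,I)$ and $F$ is causal with independent rows, then
\begin{equation}\label{adaptive}
\text{the solution of } z=F(z)g \text{ has density } \varphi_{F(z)F(z)^\top}(z).
\end{equation}
Indeed, by induction on $t$, the conditional law of $g$ given $z^{(t)}$ is the one it would have if $F^{(t)}$ had been fixed in advance.

Now let $F$ and $\Sigma$ be causal functions of $\zeta\in\RR^d$, and let $0<\epsilon<1$. The {\it dither process} first draws $\tau$. Then, for $t=1,\dots,T$, it aborts unless $\Lambda^{(t)}\succeq(\epsilon/2)I$, and otherwise it draws $\zeta_t$ from the conditional law of the last block of $N(0,\Lambda^{(t)})$. Given $\tau$, the runs that do not abort have the sub-probability density
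\begin{equation}\label{subdens}
\one\{\Lambda\succeq(\epsilon/2)I\}\,\varphi_\Lambda(\zeta).
\end{equation}
The matrix $F$ depends on $\tau$ through the earlier dithers. The second lemma shows that this dependence cannot be used to force an abort.

\begin{lem}\label{lemabort}
Suppose that for all $\zeta$ we have $\Sigma\succeq FF^\top+\epsilon I$, $\|F\|^2\le2$ and $\max_\nu\|f_\nu\|^2\le q$, where $0<q\le\epsilon^2/8$. Then the dither process aborts with probability at most $Td\exp\{-\epsilon^2/(128q)\}$.
\end{lem}

The measurements made by a decoder need not have short columns. The third lemma shortens the long columns online, and changes the others only by a common factor.

\begin{lem}\label{lemflat}
Let $A$ be a $d\times m$ matrix with orthonormal rows, divided into $T$ blocks, and with columns $a_\nu$. Let $0<\epsilon<1$ and $h>0$. There is a $d\times m$ matrix $\hat A$, with columns $\hat a_\nu$, such that
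\begin{enumerate}
\item[(a)] $\hat A^{(t)}$ is computed from $A^{(t)}$ alone, in polynomial time;
\item[(b)] $\hat A\hat A^\top\preceq(1-\epsilon)I$;
\item[(c)] $\|\hat a_\nu\|^2\le h/\epsilon$ for all $\nu$;
\item[(d)] $\hat a_\nu=(1-\epsilon)a_\nu$ whenever $\|a_\nu\|^2\le h$.
\end{enumerate}
\end{lem}

\subsection{Construction of the decoder}

Dividing $Y$ by $\sigma$, we assume $\sigma=1$. Then $\|\beta\|^2=v$ and $\beta_j^2\le\kappa v/L$. Put
\[
m=nN,\qquad \epsilon=8\iota^2,\qquad q=\frac{\epsilon^2}{1024\ln m},\qquad
h=\frac{\epsilon q}{2},\qquad k=\lfloor\epsilon L\rfloor .
\]
We may assume $\epsilon\le1/(2\sqrt\kappa)$, since otherwise the bound of Theorem~\ref{main} exceeds one for large $c$. From $\epsilon^4L=4096\,T\ln m$ we obtain
\begin{equation}\label{params}
2T/h=\epsilon L,\qquad \kappa/L\le q/2,\qquad T<L,\qquad 2\le k\le n/2 .
\end{equation}
We identify $n\times N$ matrices with vectors in $\RR^m$, and write $x$ for the vector corresponding to $X$.

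We first make two changes to $D$ that do not affect $p_{\rm G}(D)$. First, $D$ draws a uniformly distributed $n\times n$ orthogonal matrix $O$ as a part of its seed, and works with $(OX,OY)$ in place of $(X,Y)$. For the Gaussian dictionary, $OX$ is standard Gaussian and independent of $O$. Hence the conditional error probability given $u$ and $w$ is a function $e_u(\|w\|)$ of the norm of the noise.

Second, by adding requests and applying the Gram--Schmidt procedure, we arrange that $D$ works in exactly $T$ rounds. In round $t$ it obtains both $X^\top\xi_t$ and $X\eta_t$, and each of the families $(\xi_t)$ and $(\eta_t)$ is orthonormal.

The answers in the first $t$ rounds are equivalent to the orthogonal projection of $X$ onto the space
\[
V_t=\Bigl\{\sum_{s\le t}(\xi_sb_s^\top+b_s'\eta_s^\top)\ :\ b_s\in\RR^N,\ b'_s\in\RR^n\Bigr\},
\]
whose dimension is $t(n+N)-t^2$. Extend an orthonormal basis of $V_{t-1}$ to one of $V_t$ by a fixed Gram--Schmidt rule, and let the new vectors be the $t$th block of rows of a matrix $A$. For a fixed seed, $D$ is then a procedure that reads $y=Ax$ block by block and outputs a function of $(Y,y)$. The matrix $A$ has orthonormal rows, and for each $Y$ it is a causal function of $y$. We can run $D$ on any vector $y$, by answering round $t$ with the products of the $n\times N$ matrix $A^{(t)\top}y^{(t)}$.

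A {\it trial} draws a seed and runs $D$ on $Y$ and
\begin{equation}\label{trial}
y=\hat Ax+\zeta .
\end{equation}
Here $\hat A$ is obtained from $A$ by Lemma~\ref{lemflat}, and $\zeta$ is produced by the dither process with $F=\hat A$ and $\Sigma=I$. All these objects are computed block by block, in expected polynomial time. For fixed $(x,Y)$, the map from $\zeta$ to $y$ shifts each block by a function of the earlier blocks. It is therefore a bijection that preserves causality and Lebesgue measure.

The decoder $D^*$ performs $8n$ independent trials on the same $(X,Y)$, and returns the most frequent output among the trials that do not abort. Ties, and the case in which all trials abort, are resolved arbitrarily.

\subsection{Proof of Theorem \ref{main}}

Fix the message $u$, and hence $\beta$. All implied constants depend only on $v$ and $\kappa$. We write $p\lesssim p'$ for $p\le e^{O(n\iota)}p'$. Since $2\le k\le\epsilon n$ and $\epsilon\ln(e/\epsilon)=O(\iota)$, we have $(c'n/k)^k\lesssim1$ for every constant $c'\geq1$. In particular, constants, $\binom nk$, and the volume of a ball of radius $O(\sqrt n)$ in $\RR^k$ are all $\lesssim1$.

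Put $r^2=4(1+v)nE$ and
\[
\cY=\bigl\{Y:\ \|Y\|^2\le8(1+v)n,\ \text{ and } \|Y_\cI\|\le r \text{ for every set $\cI$ of $k$ coordinates}\bigr\}.
\]
We call $(X,w)$ {\it regular} if $Y\in\cY$ and $\|w\|^2\le8n$. A random variable $U$ with $\Ex e^{sU}\le e^{\rho s^2/2}$ for all real $s$ satisfies $\Ex e^{U^2/(4\rho)}\le\sqrt2$. The coordinates of $Y$ are independent and have this property with $\rho=1+v$, and those of $w$ have it with $\rho=1$. By Markov's inequality,
\begin{equation}\label{irreg}
\Pr[(X,w)\text{ is not regular}]\le2e^{-n}+\tbinom nk2^{k/2}e^{-nE}\lesssim e^{-nE}.
\end{equation}

{\it Step 1: Adding the codeword as a measurement.}
Let $B$ be the $n\times m$ matrix defined by $Bx=X\beta$. It satisfies $BB^\top=vI$. For the analysis only, we define an {\it extended trial}. It has an extra initial block $y_0\in\RR^n$, which is not shown to $D$, and it uses the dither process with
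\[
F=\begin{pmatrix}B/\sqrt v\\ \hat A\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}(1+\epsilon)I&B\hat A^\top/\sqrt v\\ \hat AB^\top/\sqrt v&I\end{pmatrix},\qquad
z=\begin{pmatrix}y_0\\ y\end{pmatrix}=Fx+\begin{pmatrix}\zeta_0\\ \zeta\end{pmatrix}.
\]
The matrices $F$ and $\Sigma$ do not depend on $y_0$.

Fix $(X,w)$ and the seed. Lemma~\ref{lemflat} and (\ref{params}) give $\Sigma\succeq FF^\top+\epsilon I$, $\|F\|^2\le2$, and $\|f_\nu\|^2\le\kappa/L+h/\epsilon\le q$. By Lemma~\ref{lemabort}, the extended trial aborts with probability at most $(T+1)(n+m)m^{-8}\le2m^{-6}\le1/32$.

The initial block of $\Lambda$ is diagonal, with entries $\epsilon+\sum_j\beta_j^2(1-\tau_{ij})/v$. The sum has mean zero and variance at most $\kappa/L\le\epsilon^2$. Thus $\Ex\|\zeta_0\|^2\le2n\epsilon$, where $\zeta_0=0$ if the process aborts at once. Call an extended trial {\it good} if it does not abort and $\|\zeta_0\|^2\le64n\epsilon$. It is good with probability at least $15/16$.

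The lower right block of $\Lambda$ is the corresponding matrix of the ordinary trial. Hence the integral of (\ref{subdens}) over $\zeta_0$ is at most the density (\ref{subdens}) of the ordinary trial. Given $(X,w)$, let $\pi$ be the probability that an ordinary trial does not output $u$. Let $\pi'$ be the probability that an extended trial is good and has an output other than $u$. The comparison of densities gives $1-\pi\ge15/16-\pi'$.

If $\pi\le1/4$, Hoeffding's inequality shows that $D^*$ errs with conditional probability at most $e^{-n}$. If $\pi>1/4$, then $\pi'>3/16$. Together with (\ref{irreg}), this gives
\begin{equation}\label{majority}
\Pr[D^*\text{ errs}\mid u]\lesssim e^{-nE}+\Ex\bigl[\pi'\,\one\{(X,w)\text{ is regular}\}\bigr].
\end{equation}

{\it Step 2: Replacing the signs by a Gaussian density.}
Fix the seed, and let $\cW$ be the set of $(Y,y)$ with $Y\in\cY$ on which $D$ has an output other than $u$. Let $p$ be the probability that $(X,w)$ is regular, the extended trial is good, and $(Y,y)\in\cW$. The last term of (\ref{majority}) is the average of $p$ over the seed.

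Given $(x,\tau)$, the density of $(Y,z)$ on runs that do not abort is
\[
\varphi(Y-Bx)\,\one\{\Lambda\succeq(\epsilon/2)I\}\,\varphi_\Lambda(z-Fx).
\]
We have $Y-Bx=w$ and $Y-\sqrt v\,y_0=w-\sqrt v\,\zeta_0$. On the event defining $p$, the squared norms of these two vectors differ by $O(n\sqrt\epsilon)=O(n\iota)$. Hence $\varphi(Y-Bx)\lesssim\varphi(Y-\sqrt v\,y_0)$ on that event.

At a fixed point $(Y,z)$, the matrices $F$ and $\Sigma$ are fixed and do not depend on $(x,\tau)$. We may therefore apply Lemma~\ref{lemdom} at each point, and we obtain
\[
p\lesssim\int_\cW\int_{\RR^n}\varphi(Y-\sqrt v\,y_0)\,\varphi_\Sigma(z)\,dy_0\,dY\,dy .
\]
Regard $Z=A^\top y$ and $\hat Z=\hat A^\top y$ as $n\times N$ matrices, and put
\[
S=(1+v)I-BA^\top AB^\top,\qquad
\hat S=(1+v+v\epsilon)I-B\hat A^\top\hat AB^\top .
\]
Both $S$ and $\hat S$ lie between $I$ and $(1+2v)I$. The integral over $y_0$ is a Gaussian convolution, which gives
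\begin{equation}\label{surrogate}
p\lesssim\int_\cW\varphi(y)\,\varphi_{\hat S}(Y-\hat Z\beta)\,dY\,dy .
\end{equation}

{\it Step 3: Replacing $\hat A$ by $A$.}
Call $(Y,y)$ {\it typical} if the two $n\times L$ submatrices of $Z$ and $\hat Z$ on the support of $\beta$ have norm at most $c_1\sqrt n$. We choose the constant $c_1$ as follows.

Fix $Y$ and let $y\sim N(0,I)$. For a unit vector $\theta\in\RR^m$, the sum $\langle\theta,A^\top y\rangle=\sum_t\langle(A\theta)_t,y_t\rangle$ has conditionally centered Gaussian terms, by causality. Their conditional variances add up to at most one, so the sum exceeds $s>0$ with probability at most $e^{-s^2/2}$. The same holds for $\hat A$. Taking $1/4$-nets of the unit spheres of $\RR^n$ and $\RR^L$, we see that $(Y,y)$ is atypical with probability at most $2\cdot9^{n+L}e^{-c_1^2n/8}$. Moreover $\varphi_{\hat S}\le1$, and $\cY$ has volume at most $e^{O(n)}$. For a large constant $c_1$, the atypical points therefore contribute at most $e^{-n}$ to the integral in (\ref{surrogate}).

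Now fix a typical point of $\cW$. Put $\lambda_i=\sum_t\xi_{t,i}^2$ and $\mu_j=\sum_t\eta_{t,j}^2$, so that $\sum_i\lambda_i=\sum_j\mu_j=T$. Since $A^\top A$ is the projection onto $V_T$, the column of $A$ with index $(i,j)$ has squared norm $\lambda_i+\mu_j-\lambda_i\mu_j$. By (\ref{params}), we can choose sets $\cI$ and $\cJ$ of size $k$ that contain all $i$ with $\lambda_i>h/2$ and all $j$ with $\mu_j>h/2$, respectively. By Lemma~\ref{lemflat}(d), column $(i,j)$ of $\hat A-(1-\epsilon)A$ vanishes unless $i\in\cI$ or $j\in\cJ$.

Let $Q:\RR^n\to\RR^{n-k}$ delete the coordinates in $\cI$. Let $\beta'$ agree with $\beta$ on $\cJ$ and vanish elsewhere, and define $B'$ by $B'x=X\beta'$. Then $\|B'\|=\|\beta'\|\le\sqrt{\kappa v\epsilon}$, and
\begin{equation}\label{diff}
QB(\hat A-A)^\top=QB'\bigl(\hat A-(1-\epsilon)A\bigr)^\top-\epsilon\,QBA^\top .
\end{equation}
The matrix (\ref{diff}) has norm $O(\iota)$. Its product with $y$ is $Q(\hat Z-(1-\epsilon)Z)\beta'-\epsilon QZ\beta$. Using typicality, we obtain
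\[
\|Q\hat SQ^\top-QSQ^\top\|=O(\iota),\qquad
\|Q(\hat Z-Z)\beta\|=O(\iota\sqrt n),\qquad
\|Y-Z\beta\|=O(\sqrt n).
\]

Write $\varphi_{\hat S}(Y-\hat Z\beta)$ as the marginal density of the coordinates outside $\cI$ times the conditional density of those in $\cI$. The conditional density is at most one, because $\hat S\succeq I$. In the marginal density, replace $(\hat S,\hat Z)$ by $(S,Z)$. Both covariance matrices are at least $I$, so the last display shows that the log-determinant and the quadratic form each change by $O(n\iota)$. Hence
\begin{equation}\label{replace}
\varphi(y)\,\varphi_{\hat S}(Y-\hat Z\beta)\lesssim\varphi(y)\,\varphi_{QSQ^\top}\bigl(Q(Y-Z\beta)\bigr).
\end{equation}
The set $\cI$ depends on the point. We bound the right side by its sum over all sets $\cI$ of size $k$.

Fix such a set and the value of $Y_\cI$. Let $G$ be a Gaussian dictionary, let $QY=Q(G\beta+w)$, and run $D$ on $Y$ with exact products of $G$. By (\ref{adaptive}), applied to $g=(G,Qw)$, the density of $(QY,y)$ in this experiment is exactly the right side of (\ref{replace}). We integrate over $Y_\cI$, substitute $w_\cI=Y_\cI-(G\beta)_\cI$, and average over the seed. By (\ref{majority}) and (\ref{surrogate}), the result is
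\begin{equation}\label{sumI}
\Pr[D^*\text{ errs}\mid u]\lesssim e^{-nE}+\sum_{|\cI|=k}p_\cI,
\end{equation}
where
\[
p_\cI=\Ex_{G,\,\rm seed}\int_{\RR^n}\one\{D\text{ errs on }(G,G\beta+w)\}\,
\one\{\|(G\beta+w)_\cI\|\le r\}\,\varphi(Qw)\,dw .
\]

{\it Step 4: Restoring the noise on $\cI$.}
First consider the part of $p_\cI$ in which $\|(G\beta)_\cI\|>r$ or $\|Qw\|>\sqrt n+\sqrt{2nE}$. The first event has probability at most $2^{k/2}e^{-nE}$, as in (\ref{irreg}). The second has probability at most $e^{-nE}$, by Gaussian concentration. The integral over $w_\cI$ is at most the volume of a ball of radius $r$ in $\RR^k$. This part is therefore $\lesssim e^{-nE}$.

In the remaining part we have $\|w_\cI\|\le2r$ and $\|w\|^2\le(1+\gamma)n$, where
\[
\gamma=2\sqrt{2E}+2E+4r^2/n=O(\sqrt E).
\]
Put $b=\|w_\cI\|^2/\|w\|^2$. Then $nb\ge(1-\gamma)\|w_\cI\|^2$, and so $\|w_\cI\|^2\le nb+4\gamma r^2$. It follows that
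\[
\varphi(Qw)=(2\pi)^{k/2}e^{\|w_\cI\|^2/2}\varphi(w)\lesssim e^{2\gamma r^2}e^{nb/2}\varphi(w).
\]
For $w\sim N(0,I)$, the ratio $b$ is independent of $\|w\|$. The conditional error probability of $D$ is $e_u(\|w\|)$. Hence
\begin{equation}\label{pI}
p_\cI\lesssim e^{-nE}+e^{2\gamma r^2}\,\Ex[e^{nb/2}]\,\Ex[e_u(\|w\|)] .
\end{equation}

The ratio $b$ has the beta distribution with parameters $k/2$ and $(n-k)/2$. Since $(1-b)^{(n-k)/2-1}e^{nb/2}\le e^{k/2+1}$ on $[0,1]$,
\[
\Ex[e^{nb/2}]\le\frac{e^{k/2+1}\,\Gamma(n/2)}{\Gamma((n-k)/2)\,\Gamma(k/2+1)}
\le e\,(e^2n/k)^{k/2}\lesssim1 .
\]
Also $2\gamma r^2=O(nE^{3/2})$, and the average of $\Ex[e_u(\|w\|)]$ over $u$ is $p_{\rm G}(D)$. We insert (\ref{pI}) in (\ref{sumI}) and average over $u$. This gives
\[
p_{\rm B}(D^*)\lesssim e^{-nE}+e^{O(nE^{3/2})}p_{\rm G}(D),
\]
and Theorem~\ref{main} follows.

\section{Proofs of lemmas}\label{sec4}

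\subsection{Proof of Lemma \ref{lemdom}}
First let $m=1$ and write $f=f_1$. We may assume $f\ne0$. The matrix $\Sigma-tff^\top$ is positive definite exactly when $t<t^*=1/(f^\top\Sigma^{-1}f)$. For $0\le t<t^*$ put
\[
\psi(t,s)=\varphi_{\Sigma-tff^\top}(z-sf).
\]
Differentiating the Gaussian density gives $\partial_t\psi+\frac12\partial_s^2\psi=0$.

Let $W$ be a standard Brownian motion and let $\tau$ be its exit time from $(-1,1)$. Fix $t_0<t^*$. The function $\psi$ is smooth on the compact set $[0,t_0]\times[-1,1]$. By It\^o's formula, $\psi(t,W_t)$ stopped at $\tau\wedge t_0$ is a bounded martingale. Since $\psi\ge0$,
\[
\varphi_\Sigma(z)=\psi(0,0)\ge\Ex\bigl[\one\{\tau\le t_0\}\,\psi(\tau,W_\tau)\bigr].
\]
By the symmetry $W\mapsto-W$, the exit point $W_\tau$ is a uniform sign independent of $\tau$. Letting $t_0$ increase to $t^*$ proves the case $m=1$.

For general $m$, condition on $(x_\nu,\tau_\nu)$ for $\nu<m$, and put
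\[
\Sigma'=\Sigma-\sum_{\nu<m}\tau_\nu f_\nu f_\nu^\top,\qquad z'=z-\sum_{\nu<m}x_\nu f_\nu .
\]
The event $\Lambda\succ0$ implies $\Sigma'\succ0$. By the case $m=1$, the conditional expectation is at most $\one\{\Sigma'\succ0\}\varphi_{\Sigma'}(z')$. Induction on $m$ completes the proof.

\subsection{Proof of Lemma \ref{lemabort}}
Fix $t$. We condition on the event that the process has completed $t-1$ steps, and on the value of $\zeta'=\zeta^{(t-1)}$. This fixes $F^{(t)}$ and $\Sigma^{(t)}$. Write $\Lambda'=\Lambda^{(t-1)}$ and $f_\nu'=f_\nu^{(t-1)}$. By (\ref{subdens}), the conditional law of $\tau$ has a density with respect to its original law that is proportional to
\[
\Psi(\tau)=\one\{\Lambda'\succeq(\epsilon/2)I\}\,\varphi_{\Lambda'}(\zeta').
\]
For $t=1$ we take $\Psi=1$.

The indicator is nonincreasing in each $\tau_\nu$. Where it equals one,
\[
\frac{\partial}{\partial\tau_\nu}\ln\varphi_{\Lambda'}(\zeta')
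=\frac12f_\nu'^\top\Lambda'^{-1}f_\nu'-\frac12\bigl(f_\nu'^\top\Lambda'^{-1}\zeta'\bigr)^2\le\frac q\epsilon .
\]
Put $\theta=q/\epsilon$, so that $\theta\le\epsilon/8$. Then $\Psi(\tau)\exp\{-\theta\sum_\nu\tau_\nu\}$ is bounded and nonincreasing in each coordinate. Let $\Pr_\theta$ be the product law obtained by tilting each $\tau_\nu$ by $e^{\theta\tau_\nu}$. We have shown that the conditional law of $\tau$ has a nonincreasing density with respect to $\Pr_\theta$.

In the rest of the proof, $f_\nu$ stands for $f_\nu^{(t)}$. Put $U_\nu=(\tau_\nu-1)f_\nu f_\nu^\top$. Since $\Lambda^{(t)}\succeq\epsilon I-\sum_\nu U_\nu$, an abort at step $t$ implies the event
\[
\mathcal A=\Bigl\{\lambda_{\max}\Bigl(\sum_\nu U_\nu\Bigr)>\epsilon/2\Bigr\},
\]
which is increasing in $\tau$. Harris's inequality \cite[Theorem~2.15]{BLMbook} states that a nonincreasing and a nondecreasing function of independent variables have nonpositive covariance. Hence the conditional probability of an abort at step $t$ is at most $\Pr_\theta[\mathcal A]$.

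Under $\Pr_\theta$ the matrices $U_\nu$ are independent. The matrix Chernoff bound \cite[Theorem~3.6]{Tropp} states that, for $s>0$,
\begin{equation}\label{tropp}
{\Pr}_\theta[\mathcal A]\le e^{-s\epsilon/2}\operatorname{tr}\exp\Bigl(\sum_\nu\ln\Ex_\theta e^{sU_\nu}\Bigr).
\end{equation}
Let $\chi(\alpha)=\ln\Ex e^{\alpha(\tau_1-1)}$. By (\ref{mgf}),
\[
\chi'(\alpha)=\frac{\tan\sqrt{2\alpha}}{\sqrt{2\alpha}}-1\le\alpha\qquad(0<\alpha\le1/4).
\]
Indeed, $\chi'(\alpha)/\alpha$ is a power series with positive coefficients, and its value at $1/4$ is less than $0.84$.

Take $s=\epsilon/(16q)$, so that $\theta+sq\le3\epsilon/16\le1/4$. For $f_\nu\neq0$, since $U_\nu$ is a scalar multiple of $f_\nu f_\nu^\top$,
\[
\ln\Ex_\theta e^{sU_\nu}
=\frac{\chi(\theta+s\|f_\nu\|^2)-\chi(\theta)}{\|f_\nu\|^2}\,f_\nu f_\nu^\top
\preceq s(\theta+sq)f_\nu f_\nu^\top .
\]
As $\|F\|^2\le2$, the sum of these matrices is at most $(3s\epsilon/8)I$. The right side of (\ref{tropp}) is therefore at most $de^{-s\epsilon/8}=d\exp\{-\epsilon^2/(128q)\}$. Summing over $t$ completes the proof.

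\subsection{Proof of Lemma \ref{lemflat}}
Define increasing sets of indices and positive definite matrices by
\[
H_t=\{\nu:\|a_\nu^{(t)}\|^2>h\},\qquad
K_t=\epsilon I+\sum_{\nu\in H_t}a_\nu^{(t)}a_\nu^{(t)\top}.
\]
We construct vectors $\tilde a_\nu$ block by block. For $\nu\notin H_t$ put $\tilde a_\nu^{(t)}=a_\nu^{(t)}$. For $\nu\in H_1$ put $\tilde a_\nu^{(1)}=0$. For $t\ge2$, separate the last block of $K_t$ from the others and write
\[
K_t=\begin{pmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{pmatrix},\qquad
J=\begin{pmatrix}I\\K_{21}K_{11}^{-1}\end{pmatrix}.
\]
For $\nu\in H_t$ put $\tilde a_\nu^{(t)}=J\tilde a_\nu^{(t-1)}$. This appends a block without changing the earlier ones, and it uses only $A^{(t)}$.

We claim that for every $t$,
\begin{equation}\label{invariant}
\sum_{\nu\in H_t}\tilde a_\nu^{(t)}\tilde a_\nu^{(t)\top}\preceq K_t,
\qquad
\tilde a_\nu^{(t)\top}K_t^{-1}\tilde a_\nu^{(t)}\le h/\epsilon\quad(\nu\in H_t).
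\end{equation}
This is clear for $t=1$. Assume it for $t-1$. We have
\[
K_{11}=K_{t-1}+\sum_{\nu\in H_t\setminus H_{t-1}}a_\nu^{(t-1)}a_\nu^{(t-1)\top},
\]
and so $K_{11}\succeq K_{t-1}\succeq\epsilon I$. For $\nu\in H_t\setminus H_{t-1}$, the vector $\tilde a_\nu^{(t-1)}=a_\nu^{(t-1)}$ has squared norm at most $h$. With the induction hypothesis, these facts give
\[
\sum_{\nu\in H_t}\tilde a_\nu^{(t-1)}\tilde a_\nu^{(t-1)\top}\preceq K_{11},
\qquad
\tilde a_\nu^{(t-1)\top}K_{11}^{-1}\tilde a_\nu^{(t-1)}\le h/\epsilon\quad(\nu\in H_t).
\]
The Schur complement $K_{22}-K_{21}K_{11}^{-1}K_{12}$ is positive definite, so $JK_{11}J^\top\preceq K_t$. Also $J=K_t\binom{K_{11}^{-1}}{0}$, so $J^\top K_t^{-1}J=K_{11}^{-1}$. These two relations turn the last display into (\ref{invariant}).

Let $\tilde A$ have columns $\tilde a_\nu=\tilde a_\nu^{(T)}$. From (\ref{invariant}) and $AA^\top=I$,
\[
\tilde A\tilde A^\top\preceq K_T+\sum_{\nu\notin H_T}a_\nu a_\nu^\top=(1+\epsilon)I .
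\]
For $\nu\in H_T$ we have $\|\tilde a_\nu\|^2\le\|K_T\|h/\epsilon\le(1+\epsilon)h/\epsilon$. For $\nu\notin H_T$ we have $\tilde a_\nu=a_\nu$ and $\|a_\nu\|^2\le h$. Since $(1-\epsilon)^2(1+\epsilon)\le1-\epsilon$, the matrix $\hat A=(1-\epsilon)\tilde A$ satisfies (a)--(d).

\end{document}
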